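\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\J}{\mathcal J}\newcommand{\Hs}{\mathcal H}\newcommand{\Ex}{\mathbb E}
\newcommand{\im}{\operatorname{im}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\emph{Proof: }}\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Guaranteed Cost Tracking under Nonidentical IQC Coupling over a Rooted Directed Graph: Exact Solvability Conditions for Periodic Consensus Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
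\maketitle

\begin{abstract}
We study leader-follower tracking for identical stabilizable linear agents whose nonidentical uncertain couplings satisfy integral quadratic constraints (IQCs). The directed control graph has a spanning tree with a pinned root. Cheng, Ugrinovskii and Wen gave a sufficient condition for a constant common gain to guarantee a finite cost. We give a necessary and sufficient condition, for arbitrary IQC matrices, for the wider class of linear periodic protocols driven by the same relative measurement. The condition is that one member of a sequence of linear matrix inequalities (LMIs) is feasible. If it fails, then no causal protocol that respects the graph guarantees a finite cost from a generic initial state, even if it is nonlinear and exchanges messages. On a strongly connected graph a single LMI decides the problem and memoryless periodic gains suffice, whereas deciding whether a constant common gain exists is NP-hard. For a known generic initial state, and with the IQCs imposed on signals, the LMIs also give the optimal guaranteed cost of stabilizing linear time-invariant protocols with messages. This cost is approached without messages if the range of the control matrix is not contained in that of the coupling matrix.
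\end{abstract}

\section{Introduction}

In leader-follower control, a group of agents must track a leader that only some of them observe. In power networks and mechanical structures the agents also act on one another physically, and these interactions are rarely known exactly. IQCs are a standard way to describe them \cite{PUS}.

Cheng, Ugrinovskii and Wen \cite{CUW} studied this problem with a separate IQC on every physical link and a directed control graph. Their main theorem gives LMIs under which a constant common consensus gain guarantees a bound on a quadratic cost. Later papers treat coupling to the leader \cite{CU15} and parameter varying agents \cite{CU16}, and LMI designs of a common gain for heterogeneous networks continue to appear \cite{ACF}. These conditions are sufficient. When they fail, one does not know whether to blame the proof, the protocol or the plant.

Exact results are known under other information patterns. For centralized control, Savkin and Petersen \cite{SP} showed that stabilizability under structured IQCs is equivalent to a scaled $H_\infty$ problem, so that nonlinear control gives no advantage. The decentralized theory of \cite{UPSU,LUO} lets each subsystem measure its own state or output and treats all interconnection signals as uncertain. For general information constraints, Li and Doyle \cite{LD} alternate between the closed-loop response and the scalings. Periodic feedback has long been known to overcome decentralization \cite{AM}. The closest results of this kind are those of Miller and Davison \cite{MD} and Ranganathan \cite{Ran}. They recover centralized LQR and $H_\infty$ performance for strongly connected plants, in the latter case under a relative degree condition.

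This paper keeps the plant, the uncertainty, the cost, the graph assumption and the measured signal of \cite{CUW}. It allows the protocol to be periodic, dynamic and different at each agent. The contributions are as follows.
\begin{itemize}
\item Theorem~\ref{main} gives a necessary and sufficient condition for such a protocol to exist. From a generic initial state, the condition is necessary for every causal protocol that respects the graph. On strongly connected graphs it reduces to one LMI, and the protocol of \cite{CUW} with $K$ replaced by periodic gains $K_i(t)$ is enough.
\item Theorem~\ref{cost} treats the cost for a known generic initial state. With the IQCs imposed on signals, our bound is optimal among stabilizing linear time-invariant protocols with messages. Messages can be dropped without loss if $\im B_1\not\subseteq\im B_2$, where $B_1$ and $B_2$ are the control and coupling matrices. The theorem also gives a lower bound for all causal protocols.
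\item Theorem~\ref{hard} and Section~\ref{ex} show why constant gains are given up. Their existence is NP-hard to decide. On the control graph used in the example of \cite{CUW}, we exhibit agents for which constant gains tolerate only bounded coupling strength, while periodic gains can be designed for any strength.
\end{itemize}
Our constructions use fast oscillations and noise-free measurements. For graphs that are not strongly connected, we do not bound the order of the LMI that is needed.

Section~\ref{prob} states the problem and Section~\ref{res} proves the main result. Section~\ref{alg} deals with the cost and with computation. Section~\ref{ex} contains the example and Section~\ref{con} concludes.

\section{Problem Formulation and Preliminaries}\label{prob}

\subsection{Graph theory}

Two simple directed graphs are given on the nodes $1,\dots,N$: the coupling graph $\mathcal G_1$, with edge set $\mathcal E_1$, and the control graph $\mathcal G_2$. An edge $(i,j)$ means that $i$ receives a signal from $j$. The sets of such $j$ are $S_i$ in $\mathcal G_1$ and $T_i$ in $\mathcal G_2$. Let $g_i=1$ if agent $i$ is pinned, that is, observes the leader, and $g_i=0$ otherwise. Put $M=\mathcal L_2+\mathrm{diag}(g_i)$, where $\mathcal L_2$ is the Laplacian of $\mathcal G_2$.

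We write $j\preceq i$ if $j=i$ or information can travel from $j$ to $i$ along a path of $\mathcal G_2$. A block matrix is \emph{structured} if its $(i,j)$ block vanishes unless $j\preceq i$. Products of structured matrices are structured. A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the $L_2$ norm.

\subsection{Problem Formulation}

The leader and the agents obey
\[
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in S_i}\varphi_{ij}(x_j-x_i),
\]
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$ and $B_2\in\mathbb R^{n\times m}$. A matrix $C_a$ is given for every edge $a=(i,j)\in\mathcal E_1$.

\begin{assumption}[\cite{CUW}]\label{A1}
Each $\varphi_a:L_{2e}^n\to L_{2e}^m$ is linear and causal. There is a sequence $t_l\to\infty$, common to all edges, such that
$\int_0^{t_l}|\varphi_a(x)|^2dt\le\int_0^{t_l}|C_ax|^2dt$ for all $x\in L_{2e}^n$ and all $l$.
\end{assumption}

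This class of couplings is denoted by $\Xi_0$. To exclude degenerate cases, let $\mathcal E_1\ne\emptyset$ and let $B_1$, $B_2$ and all $C_a$ be nonzero. We take $B_2$ of full column rank, since the component of $\varphi_a$ in $\ker B_2$ can be dropped.

Define $e_i=x_i-x_0$ and
\[
z_{ij}=C_{ij}(e_j-e_i),\qquad w_{ij}=\varphi_{ij}(e_j-e_i),\qquad d_i=\sum_{j\in S_i}w_{ij}.
\]
Stack the $d_i$ over $\mathcal I=\{i:S_i\neq\emptyset\}$ into $d$, and stack the other signals likewise. Then
\begin{equation}\label{plant}
\dot e=\bA e+\bB_1u+\bB_2d,\qquad z=\bC e,
\end{equation}
where $\bA=I_N\otimes A$, $\bB_1=I_N\otimes B_1$, and $\bB_2$ consists of the block columns of $I_N\otimes B_2$ indexed by $\mathcal I$. With $\bQ=I_N\otimes Q>0$ and $\bR=I_N\otimes R>0$, the cost is
\[
\J=\int_0^\infty(e'\bQ e+u'\bR u)\,dt .
\]
The supremum $\sup_{\Xi_0}\J$ is taken over all couplings in $\Xi_0$ and all closed-loop solutions.

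We also use the larger class $\Xi$, in which the IQCs are imposed on signals \cite{PUS}. It consists of all $w\in L_{2e}$ for which the closed-loop trajectory satisfies $\int_0^{t_l}|w_a|^2dt\le\int_0^{t_l}|z_a|^2dt$ for every $a$, along some common sequence $t_l\to\infty$. It covers nonlinear couplings, and $\sup_{\Xi_0}\J\le\sup_\Xi\J$.

Agent $i$ measures only
\[
\zeta_i=\sum_{j\in T_i}(x_i-x_j)+g_i(x_i-x_0),\qquad\text{so that}\quad \zeta=(M\otimes I_n)e .
\]
The protocol of \cite{CUW} is $u_i=K\zeta_i$. A \emph{periodic consensus protocol} is a finite-dimensional system
\begin{equation}\label{prot}
\dot\xi_i=A^c_i(t)\xi_i+B^c_i(t)\zeta_i,\qquad u_i=C^c_i(t)\xi_i+K_i(t)\zeta_i,
\end{equation}
with bounded coefficients of a common period.

\begin{problem}\label{P1}
Find a protocol (\ref{prot}) such that $\sup_{\Xi_0}\J<\infty$ for every initial state of the closed loop.
\end{problem}

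Two further classes serve for comparison. A \emph{time-invariant protocol with messages} has the form (\ref{prot}) with constant coefficients and an extra term $\sum_{j\in T_i}A^c_{ij}\xi_j$ in $\dot\xi_i$. It is \emph{stabilizing} if its closed-loop matrix for $d=0$ is Hurwitz.

For a fixed $e(0)$, a \emph{causal protocol} is any rule that assigns to each $d\in L_{2e}$ an input $u\in L_{2e}$ such that, for all $i$ and $t$, the restriction $u_i|_{[0,t]}$ is a Borel function of $(d_j|_{[0,t]})_{j\preceq i}$. This includes every well-posed deterministic scheme, nonlinear or time-varying, in which the agents measure $\zeta_i$ and send arbitrary messages along $\mathcal G_2$.

We call $e(0)$ \emph{generic} if $z_a(0)\ne0$ for all $a\in\mathcal E_1$. This excludes finitely many proper subspaces.

\section{The Main Result}\label{res}

\begin{assumption}\label{A2}
The pair $(A,B_1)$ is stabilizable, and there is a pinned root $i_r$ with $i_r\preceq i$ for all $i$.
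\end{assumption}

Stabilizability is necessary for Problem~\ref{P1}, and the graph condition is that of \cite{CUW}. It gives $M_{ii}>0$ and, as is well known, $\det M\ne0$ (see \cite[Lemma 1]{CUW}). The inverse $M^{-1}$ is a polynomial in $M$ and is therefore structured.

Given positive multipliers $\theta=(\theta_a)_{a\in\mathcal E_1}$, put
\[
\Theta=\mathrm{diag}(\theta_aI),\qquad \rho_i=\sum_{j\in S_i}\theta_{ij},\qquad \rho=\mathrm{diag}(\rho_iI_m)_{i\in\mathcal I}.
\]
Fix $K_0$ such that $A_0=A+B_1K_0$ is Hurwitz, and let $\bK_0=I_N\otimes K_0$, $\bA_0=I_N\otimes A_0$. For $L\ge0$, let $(F_L,D_L)$ be a controllable single-input pair with characteristic polynomial $\pi_L(s)=(s+1)^L\det(sI-A_0)$. Consider the filters
\[
\dot\eta_0=F_L\eta_0,\quad \eta_0(0)=D_L;\qquad
\dot\eta_i=(I_m\otimes F_L)\eta_i+(I_m\otimes D_L)v_i,\quad\eta_i(0)=0\quad(i\in\mathcal I),
\]
written together as $\dot\eta=\bF\eta+\bD v$, $\eta(0)=\eta^0$.

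The unknowns below are $\theta$, $P=P'>0$, and structured matrices $X,U$. Their block rows are indexed by the agents and their block columns by $\{0\}\cup\mathcal I$, with $0\preceq i$ for all $i$. The \emph{LMIs of order $L$} are
\begin{gather}
\bA X+\bB_1U=X\bF,\qquad X\bD=\bB_2\rho,\qquad X\eta^0=e(0),\label{eqs}\\
\begin{bmatrix}
\bF'P+P\bF&P\bD&X'&U'&X'\bC'\\
\bD'P&-\rho&0&0&0\\
X&0&-\bQ^{-1}&0&0\\
U&0&0&-\bR^{-1}&0\\
\bC X&0&0&0&-\Theta
\end{bmatrix}<0.\label{lmi}
\end{gather}
They parametrize closed-loop responses as in \cite{WMD} and absorb the scalings as in full-information synthesis \cite{PZPB}. We also use the following LMI in $\theta$ and $Y=Y'>0$, $Y\in\mathbb R^{Nn\times Nn}$:
\begin{equation}\label{single}
\begin{bmatrix}
\bA Y+Y\bA'-\bB_1\bR^{-1}\bB_1'+\bB_2\rho\bB_2'&Y&Y\bC'\\
Y&-\bQ^{-1}&0\\
\bC Y&0&-\Theta
\end{bmatrix}<0.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix a generic $e(0)$. The following are equivalent.
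\begin{enumerate}
\item[(a)] Some causal protocol has $\sup_{\Xi_0}\J<\infty$ from $e(0)$.
\item[(b)] The LMIs (\ref{eqs}), (\ref{lmi}) are feasible for some $L$.
\item[(c)] Problem~\ref{P1} has a solution.
\end{enumerate}
If $\mathcal G_2$ is strongly connected, they are also equivalent to each of the following.
\begin{enumerate}
\item[(d)] The LMI (\ref{single}) is feasible.
\item[(e)] Problem~\ref{P1} has a memoryless solution $u_i=K_i(t)\zeta_i$.
\end{enumerate}
The solutions in (c) and (e) can be chosen with $\sup_\Xi\J<\infty$ for every initial state.
\end{theorem}

The proof takes up the rest of this section. Put
\[
y=(\bQ^{1/2}e,\ \bR^{1/2}u,\ \Theta^{-1/2}z),\qquad |d|_\rho^2=d'\rho^{-1}d .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|d|_\rho^2\le\sum_a|w_a|^2/\theta_a,\qquad\text{with equality if } w_{ij}=\theta_{ij}d_i/\rho_i .
\end{equation}
We will need to create a strict margin. Choose $\kappa>0$ with $\bC'\Theta^{-1}\bC\le\kappa\bQ$. For $\delta>0$, the multipliers $\hat\theta=\theta/(1+\delta+\delta/\kappa)$ give quantities $\hat y,\hat\rho$ with
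\begin{equation}\label{tilt}
|\hat y|^2\le(1+\delta)|y|^2,\qquad |d|_{\hat\rho}^2=(1+\delta+\delta/\kappa)|d|_\rho^2 .
\end{equation}

A linear closed loop with state $\chi=(e,\xi)$ is \emph{dissipative} if, for some $\theta$, some $\varepsilon>0$ and some positive definite quadratic form $V$ in $\chi$ that is constant or periodic in $t$,
\begin{equation}\label{diss}
\dot V+|y|^2-|d|_\rho^2\le-\varepsilon(|\chi|^2+|d|^2)\qquad\text{for all }\chi,d.
\end{equation}
We write $V_0$ for the value of $V$ at $t=0$.

\begin{lemma}\label{L1}
Inequality (\ref{diss}) implies $\sup_\Xi\J\le V_0$. If (\ref{diss}) holds with the term $u'\bR u$ removed from $|y|^2$, and $|u|\le c|\chi|$, then $\sup_\Xi\J<\infty$.
\end{lemma}

\pf Integrate over $[0,t_l]$. By (\ref{cs}) and the IQCs, the integral of $z'\Theta^{-1}z-|d|_\rho^2$ is nonnegative. This gives the first claim, and in both cases $\varepsilon\|\chi\|^2\le V_0$. \qed

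\subsection{Necessity}

For a real structured kernel $q\in L_1[0,\infty)$, let $\mathcal T_q$ be the map $d\mapsto y$ defined by (\ref{plant}) with zero initial state and $u=\bK_0e+q*d$. Its norm is taken from $\|\cdot\|_\rho$ to $\|\cdot\|$.

\begin{lemma}\label{L2}
Let $(e^0,u^0)\in L_2$ solve (\ref{plant}) from $e(0)$ with $d=0$, and let $y^0$ be its output. Suppose that for some $\theta$, $q$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{io}
\|y^0+\mathcal T_qd\|^2\le\gamma+(1-\varepsilon)\|d\|_\rho^2\qquad\text{for all } d\in L_2 .
\end{equation}
Then for every $\gamma_1>\gamma$ and all large $L$, the LMIs (\ref{eqs}), (\ref{lmi}) have a solution with $(\eta^0)'P\eta^0<\gamma_1$.
\end{lemma}

\pf Polynomials times $\exp(-t)$ are dense in $L_1$ and in $L_2$. Approximate the entries of $q$ and of $u^0-\bK_0e^0$ by such functions, keeping $q$ structured. This changes $\mathcal T_q$ and $y^0$ arbitrarily little in norm. Hence (\ref{io}) persists with $\varepsilon/2$ and some $\gamma_2<\gamma_1$.

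For large $L$, the Laplace transform of $(e^0,u^0)$ and the transfer function from $d$ to $(e,u)$ are now strictly proper with denominator $\pi_L$. The entries of $(sI-F_L)^{-1}D_L$ form a basis of such functions. So with $v=\rho^{-1}d$ the total response is $e=X\eta$, $u=U\eta$, where $X,U$ are structured. The attainable pairs $(\eta(t),v(t))$ span the whole space, and substitution in (\ref{plant}) gives (\ref{eqs}).

Scaling $d$ in (\ref{io}) shows that $\|\mathcal T_q\|<1$. Write $y=C_y\eta$. By the strict bounded real lemma \cite{PUS}, the equation
\[
\bF'P+P\bF+P\bD\rho^{-1}\bD'P+C_y'C_y=0
\]
has a solution $P_*\ge0$ for which $\bF_*=\bF+\bD\rho^{-1}\bD'P_*$ is Hurwitz. Completing the square gives $(\eta^0)'P_*\eta^0=\sup_d(\|y\|^2-\|d\|_\rho^2)\le\gamma_2$. Let $\bF_*'P_1+P_1\bF_*=-I$. For small $\mu>0$, the matrix $P=P_*+\mu P_1$ makes the left side negative definite and has $(\eta^0)'P\eta^0<\gamma_1$. A Schur complement gives (\ref{lmi}). \qed

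The S-procedure of \cite{MT} relies on time invariance, so it cannot be applied to an arbitrary causal protocol. The next lemma takes its place. Step 1 is an explicit form of causal interpolation \cite{Lance}. Step 2 is inspired by Blackwell's approachability \cite{Bl}. Step 3 combines the Gaussian argument of team theory \cite{Rad,GBR} with averaging over time shifts \cite{SD}.

\begin{lemma}\label{L3}
Let $e(0)$ be generic, and let a causal protocol have $\gamma_0=\sup_{\Xi_0}\J<\gamma$. Then there is $\theta$ such that the response of the protocol to $d=0$ has $\|y^0\|^2=\gamma$, and $\inf_q\|\mathcal T_q\|\le1$.
\end{lemma}

\pf \emph{Step 1: signals that a linear coupling can produce.} Apply an input $w$ to the closed loop. Let $\J(t)$ be the cost up to time $t$, and put
\[
b_a(t)=\int_0^t(|z_a|^2-|w_a|^2)\,ds .
\]
Call $(t,w)$ a \emph{history} if $t\ge1$, $w\in L_2[0,t]$, $w=0$ on $[0,1]$, and all $b_a>0$ on $[1,t]$. Since $e(0)$ is generic, $(t,0)$ is a history for every $t\ge1$.

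Extend the input of a history by zero, so that $b_a>0$ on $[1,\infty)$. Regard $z_a,w_a,b_a$ as fixed functions of time and define a causal linear operator by
\[
\dot\sigma=z_a'C_ax-|w_a|^2\sigma/b_a,\qquad\sigma(0)=0,\qquad\varphi_a(x)=w_a\sigma/b_a .
\]
The terms containing $w_a$ are read as zero on $[0,1]$. By the Cauchy--Schwarz inequality, $\sigma(1)^2/b_a(1)\le\int_0^1|C_ax|^2dt$. After time $1$, with $\omega=\sigma/b_a$,
\[
\frac{d}{dt}\frac{\sigma^2}{b_a}=2\omega z_a'C_ax-\omega^2|z_a|^2-\omega^2|w_a|^2\le|C_ax|^2-|\varphi_a(x)|^2 .
\]
So $\varphi_a$ satisfies the IQC on every interval $[0,T]$. For $x=e_j-e_i$ we have $\sigma=b_a$ and $\varphi_a(x)=w_a$. Thus every history is produced by a coupling in $\Xi_0$. It follows that $\J(t)\le\gamma_0$ and, since $Q>0$, that $b(t)$ is bounded uniformly over all histories.

\emph{Step 2: choice of the multipliers.} Let $\J^0\le\gamma_0$ and $b_a^0>0$ be the limits of $\J(t)$ and $b_a(t)$ for $w=0$. Put $\Gamma=\gamma-\J^0$ and $k=|\mathcal E_1|$. Choose $\beta>0$ with $\Gamma\beta^{-1}\log k<\gamma-\gamma_0$, and define
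\[
\psi(b)=-\frac\Gamma\beta\log\Big(\frac1k\sum_a\exp(-\beta b_a/b_a^0)\Big).
\]
This function has bounded first and second derivatives, and
\[
\partial_a\psi>0,\qquad\sum_ab_a^0\,\partial_a\psi=\Gamma,\qquad\psi(b^0)=\Gamma,\qquad
\psi(b)\le\Gamma\Big(\min_a\frac{b_a}{b_a^0}+\frac{\log k}\beta\Big).
\]
The supremum of $\J(t)+\psi(b(t))$ over histories is finite and at least $\J^0+\Gamma=\gamma$. Take histories $(t_\nu,w^\nu)$ within $\nu^{-3}$ of it, and pass to a subsequence along which $b^\nu=b(t_\nu)$ converges to some $b^*$. Then $\psi(b^*)\ge\gamma-\gamma_0$, so all $b_a^*>0$. Define $\theta_a=1/\partial_a\psi(b^*)$. This gives
\[
\|y^0\|^2=\J^0+\sum_ab_a^0/\theta_a=\gamma .
\]

Fix $h,\Lambda>0$. Given $d\in L_2[0,h]$ with $\|d\|\le\Lambda$, continue the $\nu$th history by $w_{ij}(t_\nu+t)=\nu^{-1}\theta_{ij}d_i(t)/\rho_i$. As $b^*>0$, this is again a history for large $\nu$, uniformly in $d$. Let $(e,u,z,y)$ be $\nu$ times the response on $[t_\nu,t_\nu+h]$, shifted to $[0,h]$. Let $\J_h$ be its cost and put $\Delta_{ij}=\|z_{ij}\|^2-\theta_{ij}^2\|d_i\|^2/\rho_i^2$. Near-maximality gives
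\[
\J_h+\nu^2\big(\psi(b^\nu+\nu^{-2}\Delta)-\psi(b^\nu)\big)\le\nu^{-1}.
\]
The $\Delta_a$ are bounded below, and $\psi$ is increasing and Lipschitz. Hence $\J_h$ is bounded, and then so is $\Delta$, uniformly in $\nu$ and $d$. Taylor's formula now yields $\J_h+\sum_a\Delta_a/\theta_a\le o(1)$, uniformly in $d$. Fixing a large $\nu$, we obtain
\begin{equation}\label{finite}
\|y\|^2\le\|d\|_\rho^2+1\qquad\text{on $[0,h]$, whenever }\|d\|\le\Lambda .
\end{equation}
Here $(e,u)$ solves (\ref{plant}) from a state that does not depend on $d$, and $u$ depends on $d$ as in a causal protocol.

\emph{Step 3: passage to a time-invariant linear map.} Rescale the $d_i$ so that $\rho=I$, and suppose that $\inf_q\|\mathcal T_q\|>\lambda>1$. The frequency responses $\mathcal T_q(\omega)$ are continuous, vanish at infinity and are affine in $q$. Consider the continuous Hermitian matrix functions on $\mathbb R\cup\{\infty\}$ that dominate $\mathcal T_q^*\mathcal T_q-\lambda^2I$ for some $q$. They form a convex set which misses the open cone of negative definite functions. The Hahn--Banach and Riesz theorems give a nonzero positive semidefinite matrix measure $\Sigma$ with
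\[
\int\tr\big((\mathcal T_q^*\mathcal T_q-\lambda^2I)\,d\Sigma\big)\ge0\qquad\text{for all }q .
\]
Mass at infinity contributes negatively, so it is not all of $\Sigma$ and may be removed. Since $q$ is real, we may average $\Sigma$ with its conjugate reflection. Normalize to $\tr\Sigma(\mathbb R)=1$.

Let $d$ be a real, centered, stationary Gaussian process with spectral measure $\Sigma$. It is mean-square continuous, and we take a measurable version. The stationary output $y_q$ of $\mathcal T_q$ satisfies
\begin{equation}\label{var}
\Ex|y_q(0)|^2\ge\lambda^2\qquad\text{for all }q .
\end{equation}
Let $\Hs$ be the closed linear span of the components of $d(t)$, $t\in\mathbb R$. Let $\Pi$ be the orthogonal projection onto $\Hs$, and $\mathsf S_t$ the unitary time shift on $\Hs$. Let $\Hs_i(t)$ be the closed span of the components of $d_j(s)$ with $s\le t$, $j\preceq i$. Elements of $\Hs$ orthogonal to $\Hs_i(t)$ are centered and independent of $\Hs_i(t)$. Therefore $\Pi$ maps every square-integrable function of $\Hs_i(t)$ into $\Hs_i(t)$.

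Fix $h\ge1$. Let $\tilde d_i(t)=d_i(t)$ as long as $\int_0^t|d_i|^2ds\le\Lambda^2/N$, and $\tilde d_i(t)=0$ afterwards. Choose $\Lambda$ so large that $\Ex\|\tilde d-d\|^2\le1$ on $[0,h]$. Applying (\ref{finite}) to $\tilde d$ gives $\Ex\|y\|^2\le h+1$. Put $f=u-\bK_0e$ and $g=\bB_1f+\bB_2\tilde d$. Then $\Ex\|g\|^2\le ch$, with $c$ independent of $h$. For any process $x$ on $[0,h]$ write
\[
\bar x=\frac1h\int_0^h\mathsf S_{-t}\Pi x(t)\,dt .
\]
Then $\Ex|\bar y|^2\le1+1/h$. For almost every $t$, the variable $f_i(t)$ is a function of $\Hs_i(t)$, because each $\tilde d_j$ was truncated using only its own past. So the components of $\bar f_i$ lie in $\Hs_i(0)$.

We have $\dot e=\bA_0e+g$, and $\Pi$ annihilates the deterministic initial state. By Fubini's theorem,
\[
\bar e=\int_0^\infty\exp(\bA_0s)\,\mathsf S_{-s}\Big(\frac1h\int_0^{\max(h-s,0)}\mathsf S_{-t}\Pi g(t)\,dt\Big)ds .
\]
The bracket differs from $\bar g$ by at most $\sqrt{cs/h}$ in mean-square norm, and $\bar g=\bB_1\bar f+\bB_2d(0)+O(h^{-1/2})$. Hence
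\begin{equation}\label{avg}
\bar e=\int_0^\infty\exp(\bA_0s)\,\mathsf S_{-s}\big(\bB_1\bar f+\bB_2d(0)\big)ds+O(h^{-1/2}).
\end{equation}
By mean-square continuity, there is a structured $q\in L_1$ with $(q*d)(0)$ within $h^{-1/2}$ of $\bar f$. The stationary state of $\mathcal T_q$ at time $0$ is the integral in (\ref{avg}) with $(q*d)(0)$ in place of $\bar f$. Since $y$ is a fixed linear function of $(e,f)$, we get $y_q(0)=\bar y+O(h^{-1/2})$. For large $h$ this contradicts (\ref{var}). \qed

\subsection{Construction of the protocols}

\begin{lemma}\label{L4}
Let (\ref{eqs}), (\ref{lmi}) hold and let $\gamma>(\eta^0)'P\eta^0$. Then some time-invariant protocol with messages is dissipative with a constant form $V$, and $V_0<\gamma$ for a suitable $\xi(0)$.
\end{lemma}

\pf First let $\dot\eta=\bF\eta+\bD\rho^{-1}d$ and $u=U\eta+\bK_0\tilde e$, where $\tilde e=e-X\eta$. By (\ref{eqs}), $\dot{\tilde e}=\bA_0\tilde e$, and $\tilde e(0)=0$ if $\eta(0)=\eta^0$. Let $\bA_0'P_0+P_0\bA_0=-I$. By (\ref{lmi}), the form $V=\eta'P\eta+c\,\tilde e'P_0\tilde e$ satisfies (\ref{diss}) for large $c$, and $V_0=(\eta^0)'P\eta^0$.

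The signal $d$ need not be measured. Let $B_2^+B_2=I$, $W_i=(I_m\otimes D_L)B_2^+/\rho_i$ and $\hat\eta_i=\eta_i-W_ie_i$. Then
\[
\dot{\hat\eta}_i=(I_m\otimes F_L)(\hat\eta_i+W_ie_i)-W_i(Ae_i+B_1u_i).
\]
Agent $i\in\mathcal I$ stores $\hat\eta_i$, and the root stores $\eta_0$. Let $m_j$ consist of $\zeta_j$ and the states stored by agent $j$. As $M^{-1}$, $X$ and $U$ are structured, $u_i$ and $\dot{\hat\eta}_i$ are linear functions of $(m_j)_{j\preceq i}$.

It remains to relay the $m_j$. For each $j\preceq i$, agent $i$ uses in place of $m_j$ a copy $m_{ij}$, which starts at zero and obeys
\[
\mu\dot m_{jj}=m_j-m_{jj},\qquad\mu\dot m_{ij}=m_{kj}-m_{ij}\quad(i\ne j).
\]
Here $k\in T_i$ precedes $i$ on a shortest path from $j$. The result is a time-invariant protocol with messages. Let $\chi$ be the previous closed-loop state and $\tilde m=(m_{ij}-m_j)$. Then $\dot\chi$ and $y$ change by $O(|\tilde m|)$, and
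\[
\dot{\tilde m}=\mu^{-1}H\tilde m+O(|\chi|+|\tilde m|+|d|),
\]
uniformly in $\mu$, where $H$ is a fixed matrix with $H+I$ nilpotent. Let $H'P_1+P_1H=-I$, and add $\sqrt\mu\,\tilde m'P_1\tilde m$ to $V$. For $\mu\le1$, the left side of (\ref{diss}) is at most
\[
-\varepsilon(|\chi|^2+|d|^2)+c|\tilde m|(|\chi|+|\tilde m|+|d|)-\mu^{-1/2}|\tilde m|^2 .
\]
This is negative definite for small $\mu$, and $V_0$ has grown by $O(\sqrt\mu)$. \qed

Next the messages are sent through the plant itself, an idea used in \cite{AM,MD,Ran}.

\begin{lemma}\label{L5}
Under the hypotheses of Lemma~\ref{L4}, some protocol (\ref{prot}) has $\sup_\Xi\J<\infty$ for every initial state. If $\im B_1\not\subseteq\im B_2$, it can be chosen so that also $\sup_\Xi\J<\gamma$ from $e(0)$ and a suitable $\xi(0)$.
\end{lemma}

\pf Choose $\ell\in\mathbb R^n$ and $u_*\in\mathbb R^p$ with $\ell'B_1u_*=1$. If $\im B_1\not\subseteq\im B_2$, choose them so that also $\ell'B_2=0$. Take the protocol of Lemma~\ref{L4}, with closed loop $\dot\chi=\mathcal A\chi+\mathcal Bd$ and $V=\chi'\mathcal P\chi$. Number the scalar components of $\xi$ as $\xi^1,\xi^2,\dots$. Agent $j$ adds to its input the signal
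\[
\delta u_*\sum_{k:\ \xi^k\text{ belongs to }\xi_j}\xi^k\cos k\omega t .
\]
Agent $i$ replaces each component $\xi^k$ that it used to receive from $j\in T_i$ by
\begin{equation}\label{demod}
\frac{2\cos k\omega t}{\delta M_{ij}}\,\ell'(\dot\zeta_i-A\zeta_i)
=\frac{2\cos k\omega t}{\delta M_{ij}}\sum_lM_{il}\,\ell'(B_1u_l+B_2d_l).
\end{equation}
Its state equation becomes $\dot\xi_i=A_i^c\xi_i+B_i^c\zeta_i+N_i(\omega t)(\dot\zeta_i-A\zeta_i)$, with $N_i$ a trigonometric polynomial. In the coordinate $\xi_i-N_i(\omega t)\zeta_i$, the protocol has the form (\ref{prot}).

For frozen $\chi$ and $d=0$, the mean of (\ref{demod}) over a period is $\xi^k$. So in the original coordinates
\[
\dot\chi=(\mathcal A+\tilde{\mathcal A}(\omega t))\chi+(\mathcal B+\tilde{\mathcal B}(\omega t))d .
\]
The function $\tilde{\mathcal A}(\cdot)$ is $2\pi$-periodic, has zero mean and does not depend on $\omega$, and $|\tilde{\mathcal B}|\le c|\ell'B_2|/\delta$. The integral $S(\tau)=\int_0^\tau\tilde{\mathcal A}$ is bounded. Put $V_\omega=V-2\omega^{-1}\chi'\mathcal PS(\omega t)\chi$. For fixed $\delta$ and large $\omega$, this form is positive definite, equals $V$ at $t=0$, and satisfies
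\[
\dot V_\omega=2\chi'\mathcal P\big(\mathcal A\chi+(\mathcal B+\tilde{\mathcal B})d\big)+O(\omega^{-1})(|\chi|^2+|d|^2).
\]
Choose first $\delta$ large and then $\omega$ large. Then (\ref{diss}) holds without the term $u'\bR u$, and Lemma~\ref{L1} gives a finite cost.

If $\ell'B_2=0$, then $\tilde{\mathcal B}=0$, and we choose $\delta$ small instead. The added signal changes $u'\bR u$ by $O(\delta)|\chi|^2$. So for large $\omega$ the full inequality (\ref{diss}) holds, and Lemma~\ref{L1} gives the bound $V_0<\gamma$. \qed

The last lemma removes the memory by means of Lie brackets; compare \cite{SL}, and \cite{MGE} for their use on graphs.

\begin{lemma}\label{L6}
If a structured static feedback $u=\bK e$ is dissipative, then some periodic protocol $u_i=K_i(t)\zeta_i$ has $\sup_\Xi\J<\infty$ for every initial state.
\end{lemma}

\pf Let $W$ range over the $n\times n$ matrices with range in $\im B_1$, and let $W_0$ be a projector onto $\im B_1$, so that $W_0W=W$. With $E_{ij}$ the matrix units, put $\langle ij,W\rangle=(E_{ij}M)\otimes W$. Then
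\[
\langle ij,W\rangle\langle kl,\hat W\rangle=M_{jk}\langle il,W\hat W\rangle .
\]
The protocols $u_i=K_i\zeta_i$ add to $\bA$ exactly the matrices in the span $\mathcal S$ of the $\langle ii,W\rangle$. Let $\mathfrak g$ be the Lie algebra generated by $\mathcal S$. For $Z_1=\langle ij,W_0\rangle$, $Z_2=\langle kk,W_0\rangle$ and $Z_3=\langle kk,W\rangle$, the product rule gives
\[
[[Z_1,Z_2],Z_3]+M_{kk}[Z_1,Z_3]=2M_{jk}M_{kk}\langle ik,W\rangle-M_{jk}M_{ki}\langle kk,W+WW_0\rangle .
\]
Hence if $\langle ij,W_0\rangle\in\mathfrak g$ and $k\in T_j$, then $\langle ik,W\rangle\in\mathfrak g$ for all $W$. By induction from $j=i$, the algebra $\mathfrak g$ contains $\langle ij,W\rangle$ for all $j\preceq i$. Since $\bK(M^{-1}\otimes I_n)$ is structured, it contains $Z=\bB_1\bK$.

Apply the Chow--Rashevskii theorem \cite{ABB} on the connected Lie group of $\mathfrak g$. It states that for each $\delta>0$, the endpoints of $\dot\Psi=\hat Z(t)\Psi$, $\Psi(0)=I$, with $\hat Z(t)\in\mathcal S$ piecewise constant and $\int|\hat Z|\,dt<\delta$, fill a neighbourhood of $I$ in the group. After rescaling time, we obtain for small $h$ a control $\hat Z$ on $[0,h]$ with $\Psi(h)=\exp(hZ)$, and $\sup_t|\Psi(t)-I|\to0$ as $h\to0$.

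Put $S(t)=\Psi(t)\exp(-tZ)$ on $[0,h]$. Then $S(0)=S(h)=I$ and $\dot S=\hat ZS-SZ$. Extend $\hat Z$ and $S$ periodically, and use the gains corresponding to $\hat Z(t)$. The variable $\hat e=S^{-1}e$ obeys
\[
\dot{\hat e}=(S^{-1}\bA S+Z)\hat e+S^{-1}\bB_2d .
\]
As $h\to0$, $S\to I$ uniformly. So for small $h$, the form $V$ of the static feedback, evaluated at $\hat e$, satisfies (\ref{diss}) without the term $u'\bR u$. Lemma~\ref{L1} applies. \qed

\emph{Proof of Theorem~\ref{main}: }
Assume (a), and take $\theta$ from Lemma~\ref{L3}. By (\ref{tilt}) with $\delta=1$, the multipliers $\hat\theta$ give $\inf_q\|\mathcal T_q\|^2\le2/(2+1/\kappa)<1$. So (\ref{io}) holds for some $q$ and some finite $\gamma$, and Lemma~\ref{L2} gives (b). Lemma~\ref{L5} shows that (b) implies (c). Clearly (e) implies (c), and (c) implies (a).

Assume (b), and let $V=\chi'\mathcal P\chi$ be given by Lemma~\ref{L4}. Let $Y$ be the leading $Nn\times Nn$ block of $\mathcal P^{-1}$. At $\chi=\mathcal P^{-1}(x,0)$ we have $e=Yx$ and $\dot V=2x'(\bA Yx+\bB_1u+\bB_2d)$. Take $d=\rho\bB_2'x$ in (\ref{diss}) and use $2x'\bB_1u+u'\bR u\ge-x'\bB_1\bR^{-1}\bB_1'x$. This gives the Schur complement of (\ref{single}), which proves (d).

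Assume (d). Then $u=-\bR^{-1}\bB_1'Y^{-1}e$ is dissipative with $V=e'Y^{-1}e$. On a strongly connected graph every matrix is structured, so Lemma~\ref{L6} gives (e). \qed

\begin{remark}
By the last step, (\ref{single}) with a block diagonal $Y$ implies (e) on every graph that satisfies Assumption~\ref{A2}. Also, (\ref{eqs}) and (\ref{lmi}) depend on $\mathcal G_2$ only through the relation $\preceq$, and not through the spectrum of $M$.
\end{remark}

\section{The Computational Algorithm}\label{alg}

As in \cite{CUW}, we optimize the bound for a known $e(0)$. The initial state $\xi(0)$ of the protocol is part of the design. For $0<r\le1$, define
\[
\gamma^*(r)=\inf\,(\eta^0)'P\eta^0,
\]
where the infimum is over all $L$ and all solutions of (\ref{eqs}), (\ref{lmi}) with $r\bC$ in place of $\bC$. Write $\gamma^*=\gamma^*(1)$. For each $L$ this is a semidefinite program.

\begin{theorem}\label{cost}
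Let Assumptions \ref{A1} and \ref{A2} hold, and let $e(0)$ be generic.
\begin{enumerate}
\item[(i)] The infimum of $\sup_\Xi\J$ over all stabilizing time-invariant protocols with messages, and over their initial states, equals $\gamma^*$.
\item[(ii)] If $\im B_1\not\subseteq\im B_2$, then for each $\gamma>\gamma^*$ some solution of Problem~\ref{P1}, suitably initialized, has $\sup_\Xi\J<\gamma$.
\item[(iii)] Every causal protocol has $\sup_{\Xi_0}\J\ge(1-r^2)\gamma^*(r)$ for all $0<r<1$.
\end{enumerate}
\end{theorem}

\pf Part (ii) is Lemma~\ref{L5}. Lemmas \ref{L1} and \ref{L4} show that the infimum in (i) is at most $\gamma^*$.

For the reverse inequality we follow \cite{MT}. Take a stabilizing protocol with $\gamma_0=\sup_\Xi\J<\infty$. For $w\in L_2$ put $b_a(w)=\|z_a\|^2-\|w_a\|^2$, and consider the map $w\mapsto(\J(w),b(w))$. The closure of its range is convex. Indeed, the midpoint of the images of $w^1$ and $w^2$ is the limit, as $T\to\infty$, of the image of $(w^1+w^2)/2$ plus $(w^1-w^2)/2$ delayed by $T$.

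If all $b_a(w)>0$, then $w\in\Xi$. So the range misses the open set $\{\J>\gamma_0,\ b>0\}$. Separation, together with $b(0)>0$, gives $\tau_a\ge0$ with
\[
\J(w)+\sum_a\tau_ab_a(w)\le\gamma_0\qquad\text{for all }w\in L_2 .
\]
If some $\tau_a$ were zero, a large input on edge $a$ alone would violate this, because $B_2$ is injective. Put $\theta_a=1/\tau_a$. The equality case of (\ref{cs}) gives $\|y^0+\mathcal T_qd\|^2\le\gamma_0+\|d\|_\rho^2$. Here $q$ is the impulse response from $d$ to $u-\bK_0e$, which is structured and integrable. By (\ref{tilt}), inequality (\ref{io}) holds for $\hat\theta$ with $\gamma=(1+\delta)\gamma_0$. Lemma~\ref{L2} and $\delta\to0$ give $\gamma^*\le\gamma_0$.

For (iii), let $\gamma>\sup_{\Xi_0}\J$ and take $\theta$ from Lemma~\ref{L3}. Let $r^2<\lambda<1$, and choose $q$ with $r^2\|\mathcal T_q\|^2<\lambda$. Then
\[
\|y^0+\mathcal T_qd\|^2\le\frac\gamma{1-\lambda}+\frac{\|\mathcal T_q\|^2}\lambda\|d\|_\rho^2 .
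\]
Replacing $(\bC,\theta)$ by $(r\bC,r^2\theta)$ leaves $y$ unchanged and divides $\|d\|_\rho^2$ by $r^2$. So Lemma~\ref{L2} gives $\gamma^*(r)\le\gamma/(1-\lambda)$. Let $\lambda\downarrow r^2$ and $\gamma\downarrow\sup_{\Xi_0}\J$. \qed

The design therefore proceeds as follows.
\begin{itemize}
\item If $\mathcal G_2$ is strongly connected, decide solvability from (\ref{single}).
\item For increasing $L$, minimize $(\eta^0)'P\eta^0$ subject to (\ref{eqs}), (\ref{lmi}). A feasible order is reached exactly when Problem~\ref{P1} is solvable.
\item Build the protocol of Lemma~\ref{L4}. If messages are not available, convert it by Lemma~\ref{L5}.
\end{itemize}

\begin{remark}
For generic $e(0)$, the value $\gamma^*$ never exceeds the bound of \cite[Theorem 1]{CUW}. In the notation of that paper, we read the theorem as its proof requires: $\sigma>0$ is half the smallest eigenvalue of $H$, rather than the largest, and $\mu_{ji}$ carries the weight $\vartheta_j^{-2}$ in the Riccati inequality. Its Lyapunov function then satisfies (\ref{diss}) with $\theta_{ij}=\vartheta_i^2(1/\nu_{ij}+1/\mu_{ij})$, because $|x-\hat x|^2\le(1/\nu+1/\mu)(\nu|x|^2+\mu|\hat x|^2)$. So its bound holds over $\Xi$, and Theorem~\ref{cost}(i) applies.
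\end{remark}

Many static feedback problems are NP-hard \cite{BT,BS}. The problem posed in \cite{CUW} is one of them, even on graphs where Problem~\ref{P1} reduces to the single LMI (\ref{single}).

\begin{theorem}\label{hard}
With the agent dimension part of the input, it is NP-hard to decide whether Problem~\ref{P1} has a solution $u_i=K\zeta_i$ with constant $K$. This holds even if $\mathcal G_2$ is complete and all agents are pinned.
\end{theorem}

\pf Take a 3SAT formula in $p$ variables. Let $A=\mathrm{diag}(-1,0_{p\times p})$, $B_1=[0\ \ I_p]'$, $B_2=(1,0,\dots,0)'$ and $\alpha=2/5$. Let $c_0,\dots,c_p$ be the coordinate row vectors. Agent $1$ has $S_1=\emptyset$. Each variable $k$ contributes two agents $k^+,k^-$ and four coupling edges, with
\[
C_{k^\pm k^\mp}=\alpha(c_0\pm c_k),\qquad C_{k^\pm1}=\alpha(c_0\mp c_k).
\]
Each clause contributes one agent with a single edge, to agent $1$. Its matrix is $\alpha(-c_0\pm c_{k_1}\pm c_{k_2}\pm c_{k_3})$, with the signs of its three literals.

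Here $M=(N+1)I-\mathbf 1\mathbf 1'$. The differences $\hat e_i=e_i-e_1$ obey $\dot{\hat e}_i=A_K\hat e_i+B_2d_i$, where $A_K=A+(N+1)B_1K$. The mean of the $e_i$ has state matrix $A+B_1K$. For $f\in\mathbb R^p$ put $x_f=(1,f')'$ and
\[
G_k=\alpha\begin{bmatrix}|1+f_k|+|1-f_k|&|1+f_k|\\|1-f_k|&|1+f_k|+|1-f_k|\end{bmatrix}.
\]
For $|f_k|\le1$, its spectral radius is $\varrho_k=\alpha\big(2+\sqrt{1-f_k^2}\big)$.

Let $f\in\{\pm1\}^p$ satisfy the formula, and take $(N+1)K=\kappa[f\ \ {-I_p}]$ with $\kappa>0$. Both state matrices are Hurwitz, and $(sI-A_K)^{-1}B_2=x_f/(s+1)+O(1/\kappa)$ in $H_\infty$. With norms over $[0,t_l]$, the IQCs give
\[
\|d_i\|\le\sum_{j\in S_i}\big(|C_{ij}x_f|+O(1/\kappa)\big)(\|d_i\|+\|d_j\|)+c ,
\]
where $c$ does not depend on $l$ or on the coupling. As $\kappa\to\infty$, the nonnegative matrix of these inequalities tends to a block diagonal one. Its blocks are the $G_k$, with $\varrho_k=4/5$, and scalars at most $4/5$ for the clauses. So for large $\kappa$ the signal $d$ is bounded in $L_2$ uniformly over $\Xi_0$, and $K$ solves the problem.

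Conversely, let $K$ solve the problem. Zero coupling shows that $A_K$ is Hurwitz, and then $-A_K^{-1}B_2=x_f$ for some real $f$. Suppose that $|f_k|\le3/5$, so that $\varrho_k>1$. Let $(t_+,t_-)$ be a Perron vector of $G_k$. Put $\hat e_{k^\pm}=\pm t_\pm x_f$ and all other $\hat e_i=0$. On the four edges of variable $k$ take $\varphi_a(x)=\pm C_ax/\varrho_k$, with signs chosen to give $d_{k^\pm}=\pm t_\pm$, and take zero coupling elsewhere. Then $\hat e$ is a nonzero equilibrium and the cost is infinite.

Hence all $|f_k|>3/5$. If the signs of $f$ falsified a clause, its edge would have $|C_ax_f|>14\alpha/5>1$. The same construction on that agent alone would give a nonzero equilibrium. So the formula is satisfiable. \qed

\section{Example}\label{ex}

We use the control graph of the example in \cite{CUW}. Agent $1$ is pinned, agent $2$ observes agent $1$, and agent $3$ observes agent $2$. Let $S_1=\{2,3\}$, $S_2=S_3=\emptyset$, and
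\[
A=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad B_2=\begin{bmatrix}1\\0\end{bmatrix},\quad C_{12}=\alpha[1\ \ 1],\quad C_{13}=\alpha[1\ \ {-1}],
\]
where $\alpha>0$ is the coupling strength. Write $e_i=(\mathsf a_i,\mathsf b_i)$.

\emph{Time-invariant protocols without messages fail for $\alpha\ge1/2$.} Take any stabilizing protocol (\ref{prot}) with constant coefficients, and consider its equilibrium for $d_1\equiv1$. There $u=0$, $\mathsf a_1=1$ and $\mathsf a_2=\mathsf a_3=0$. In the coordinates $(\zeta_i,\xi_i)$ the closed loop is block triangular. Its third block is Hurwitz and is driven only by $u_2=0$. Hence $\zeta_3=0$, that is, $e_2=e_3$, and $z_{12}+z_{13}=-2\alpha$. For $\alpha\ge1/2$, the couplings $\varphi_a(x)=-C_ax/(2\alpha)$ belong to $\Xi_0$ and produce $d_1=1$. The cost from this equilibrium is infinite. In particular, no constant gain solves the problem, however it is designed.

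\emph{Periodic gains succeed for every $\alpha$.} The feedback
\[
u_1=-\mathsf b_1,\qquad u_2=\kappa(\mathsf a_1-\mathsf b_2),\qquad u_3=-\kappa(\mathsf a_1+\mathsf b_3)
\]
is structured and stabilizing. The transfer functions from $d_1$ to $z_{12}$ and $z_{13}$ both equal $-\alpha s/((s+1)(s+\kappa))$, which has $H_\infty$ norm $\alpha/(\kappa+1)$. For $\kappa=2\alpha$ this is below $1/2$. By the strict bounded real lemma, the loop is dissipative for small $\theta_{12}=\theta_{13}$. Lemma~\ref{L6} then gives a solution $u_i=K_i(t)\zeta_i$ of Problem~\ref{P1}. Since $\im B_1\not\subseteq\im B_2$, Theorem~\ref{cost}(ii) also applies.

\emph{The direction of the graph matters.} Reverse the path and pin agent $3$ instead. Under any stabilizing time-invariant protocol with messages, the equilibrium for $d_1\equiv1$ now has $e_2=e_3=0$. So the same couplings defeat it for $\alpha\ge1/2$. By Lemma~\ref{L4} the LMIs are infeasible, and by Theorem~\ref{main} no causal protocol guarantees a finite cost from a generic initial state. The LMI (\ref{single}) does not involve $\mathcal G_2$ and remains feasible. Thus strong connectivity cannot be dropped from the second half of Theorem~\ref{main}.

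\section{Conclusions}\label{con}

For stabilizable agents on a rooted directed graph with nonidentical IQC coupling, linear periodic consensus protocols guarantee a finite tracking cost whenever any causal protocol does so from a generic initial state. Solvability is characterized by a sequence of LMIs, and by a single LMI on strongly connected graphs. Two questions are not settled here: how large the order $L$ must be, and what the optimal cost without messages is when $\im B_1\subseteq\im B_2$.

\end{document}
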